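# Gradient-free prox-methods with a rounding oracle for nonsmooth convex stochastic optimization on the simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a nonsmooth convex expectation on the unit simplex when the values of its realizations are rounded to a grid. The aim is to find how coarse the grid may be. Arbitrary errors in the values must decrease in inverse proportion to the dimension. We show that the rounding step need not depend on the dimension at all. Let $\varepsilon$ be the accuracy and $M$ the Lipschitz constant in the $l_1$ norm. In high dimension, the largest step that permits a polynomial number of oracle calls is of order $\varepsilon^2/M$. This is sharp up to a constant for deterministic problems, and up to a factor $\ln^3(M/\varepsilon)$ for stochastic problems with three evaluations per realization. With two evaluations, a step of order $\varepsilon^5/M^4$ suffices.

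**Keywords:** mirror descent, gradient-free methods, inexact oracle, finite mantissa, stochastic optimization.

## 1. Introduction

Consider a person who divides a unit of some resource among $n$ uses, so that his state is a point of

$$S_n(1)=\Big\{x\ge 0:\ \sum_{i=1}^n x_i=1\Big\}.$$

His loss $f(x;\eta)$ depends on the state and on random circumstances $\eta$. It is convex in $x$ and $M$-Lipschitz in the $l_1$ norm. Before the circumstances change he can try two or three states, possibly a little outside the simplex. He reads each loss from a dial with divisions of size $\Delta$, and he wants to minimize his mean loss to accuracy $\varepsilon$. Several questions arise.

- How fine must the divisions be?
- Must they become finer as $n$ grows?
- Does it matter that he may step outside the simplex?

The setting comes from Gasnikov, Lagunovskaya, Usmanova and Fedorenko [1]. There a finite mantissa motivates a model in which the error is independent of $x$, and errors up to $\varepsilon/4$ are shown to be admissible in that model. But a rounding error is a function of $x$, and randomizing the last bit does not remove this dependence.

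The other available approach treats rounding as an arbitrary error of size $\delta$. Two-point methods [2, 3, 4] then tolerate $\delta\sim\varepsilon^2/(M_2\sqrt n)$, where the Euclidean Lipschitz constant $M_2$ may be as large as $M\sqrt n$; see the survey [5]. Simulated annealing tolerates $\delta\sim\varepsilon/n$ [6]. Lower bounds for arbitrary errors go back to [7, 8]; see [9, 10] for recent work. For our class of functions, all these guarantees require $\Delta\lesssim\varepsilon/n$. We know of no earlier bound that uses the special form of the error.

We show that rounding behaves like neither model. Table 1 gives the results when the trial states may be at $l_1$ distance $\varepsilon/M$ from the simplex. Here $c>0$ is an absolute constant and $N$ is the number of oracle calls.

**Table 1**

| Error in the values | Polynomial $N$ suffices if | Lower bound |
|---|---|---|
| Arbitrary, deterministic $f$ | $\delta\le c\varepsilon/n$ [6] | $\ln N\gtrsim n\delta/\varepsilon$ |
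| Rounding, deterministic $f$ | $\Delta\le c\varepsilon^2/M$ | $\ln N\gtrsim n\varepsilon/M$ if $\Delta\ge128\varepsilon^2/M$ |
| Rounding, three points per realization | $\Delta\le c\varepsilon^2/\big(M\ln^3(eM/\varepsilon)\big)$ | the same |
| Rounding, two points per realization | $\Delta\le c\varepsilon^5/M^4$ | the same |

Thus, for a deterministic function with values of order $M$ in high dimension, $2\log_2(M/\varepsilon)+O(1)$ bits are necessary and sufficient. If the trial states must stay in the simplex, the advantage of rounding over arbitrary errors disappears.

Rounding preserves certain level sets exactly, and normals to a convex set can be recovered from membership queries [11]. This alone does not solve the problem. A whole neighborhood of the current point may lie between two adjacent levels. Moreover, in the stochastic case the normals of different realizations must be averaged with the right weights, although each realization is seen only two or three times.

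We obtain these weights by moving the trial point so that the value sweeps across many divisions. This is dithering, familiar from signal processing [12], except that we cannot add anything to the value and must act through the argument. The main step is to find one short random displacement that sweeps all the realizations that matter.

Section 2 recalls the required fact about mirror descent. Section 3 introduces the oracle and a subgradient estimate. Section 4 chooses the displacement using three points, and Section 5 transfers the construction to two points. Section 6 contains the lower bounds.

## 2. Mirror descent with inexact subgradients

Consider the problem

$$f(x)=E_\eta[f(x;\eta)]\to\min_{x\in S_n(1)},\qquad n\ge2. \tag{1}$$

Let $x_*$ be a solution and $f_*=f(x_*)$. The realizations are integrable in $\eta$ and are defined at all points within $l_1$ distance $\mu_0$ of the simplex. We impose two **conditions** on this neighborhood:

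1. $f(x;\eta)$ is convex in $x$;
2. $|f(x;\eta)-f(x';\eta)|\le M\|x-x'\|_1$ with probability 1.

Throughout, $0<\varepsilon\le M$. The letters $c,C$ denote positive absolute constants, and $\tilde O(\cdot)$ hides powers of $\ln(nM/(\varepsilon\sigma))$, where $\sigma$ is the allowed probability of failure.

**Remark 1.** In the analysis we extend each realization to $\mathbb R^n$ by the formula $\inf_{x'}\{f(x';\eta)+M\|x-x'\|_1\}$. This preserves both conditions and the original values. The methods query only the original neighborhood.

Put $x_i^1=1/n$ and, given vectors $g^k$, let

$$x_i^{k+1}=\frac{x_i^k\exp(-\alpha g_i^k)}{\sum_l x_l^k\exp(-\alpha g_l^k)},\qquad \alpha=\frac1{3M}\sqrt{\frac{2\ln n}{T}},\qquad T=\Big\lceil\frac{72M^2\ln n}{\varepsilon^2}\Big\rceil .$$

The standard estimate [13] states that, if $\|g^k\|_\infty\le3M$, then

$$\frac1T\sum_{k=1}^T\langle g^k,x^k-x_*\rangle\le3M\sqrt{\frac{2\ln n}{T}}\le\frac\varepsilon2 .$$

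Together with convexity this gives the following statement.

**Theorem 1.** *Suppose that for $k=1,\dots,T$*

$$\|g^k\|_\infty\le3M,\qquad \langle g^k,x^k-x_*\rangle\ge f(x^k)-f_*-\varepsilon/2. \tag{2}$$

*Then $f\big(T^{-1}\sum_kx^k\big)-f_*\le\varepsilon$.*

## 3. A gradient-free estimate for the rounding oracle

Write $[y]_\Delta=\Delta\lceil y/\Delta\rceil$.

**Assumption 1.** *At a point $x$ the oracle returns $[f(x;\eta)]_\Delta$. The step $\Delta$ is known.*

**Assumption 2.** *In one call the method names two or three points, as specified below. The oracle then draws a fresh $\eta$ and answers at these points with the same realization.*

For a deterministic function the number of points per call is immaterial.

**Remark 2.** Rounding to the nearest grid point, with ties broken downward, amounts to replacing $f$ by $f-\Delta/2$. Also, $[[y]_\Delta]_{\Delta'}=[y]_{\Delta'}$ whenever $\Delta'$ is an integer multiple of $\Delta$. Hence, to prove a result for all $\Delta\le\Delta_0$, we may and do assume $\Delta_0/2\le\Delta\le\Delta_0$.

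Set

$$r=\min\{\mu_0,\varepsilon/M\},\qquad \rho=r/16,\qquad \mu=\Delta/M,\qquad R=\rho/\mu .$$

In Sections 3–5 the step is small enough that $R\ge16$.

Fix the current point $x\in S_n(1)$. Suppressing $\eta$, write $F(z)=f(x+z;\eta)$. Choose a measurable subgradient $\gamma\in\partial F(0)$, and put $v=x_*-x$ and $\Gamma=F(0)-F(v)$. Then

$$\|v\|_1\le2,\qquad |\Gamma|\le2M,\qquad \Gamma\le\sum_i|v_i||\gamma_i|,\qquad E_\eta\Gamma=f(x)-f_*. \tag{3}$$

We use two randomizations, both independent of $\eta$. The first is the $l_1$ randomization of [1, 4] with the small radius $\mu$. Namely, $e$ is uniform on the unit $l_1$ sphere, and $u$ is uniform in the $l_1$ ball of radius $\mu$. The second is a displacement $tZ$. Here $t$ is uniform on an interval $I$ of length one, and the random vector $Z$, called the *dither*, will be chosen later.

Let $G_t(u)$ be one of the two functions

$$F(u+tZ),\qquad \max\{F(u+tZ),F(u-tZ)\}.$$

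Both are convex in $(u,t)$. Rounding commutes with the maximum, so $[G_t(u)]_\Delta$ is observable. For a grid level $y_0\in\Delta\mathbb Z$ that does not depend on $e$ and $t$, put

$$g=\frac n\mu\big([G_t(\mu e)]_\Delta-y_0\big)_+\operatorname{sign}e . \tag{4}$$

The mean of $g$ turns out to be a nonnegative combination of true subgradients. To describe its total weight, define, for a nondecreasing function $H$ and $0<\omega\le\Delta$,

$$\Sigma_\omega(H)=\frac\Delta\omega\sum_{y\in\Delta\mathbb Z,\ y\ge y_0}\big(H(y+\omega)-H(y)\big).$$

**Lemma 1.** *Fix $\eta,Z,y_0$, and suppose that $\mu+|t|\|Z\|_1\le\rho$ for $t\in I$. Let $H_u(y)$ be the length of $\{t\in I:G_t(u)\le y\}$, and let $W_\omega=E_u\Sigma_\omega(H_u)$. Then $E_{e,t}\,g=\lim_{\omega\downarrow0}g_\omega$, where*

$$\|g_\omega\|_\infty\le MW_\omega,\qquad \langle g_\omega,x-x_*\rangle\ge W_\omega(\Gamma-2M\rho).$$

The proof is in Appendix 1.

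Convexity keeps the weight under control. If $H$ is bounded, nondecreasing and concave on $[y_0-\Delta,\infty)$, then for $y\ge y_0$

$$H(y+\Delta)-H(y)\le\frac\Delta\omega\big(H(y+\omega)-H(y)\big)\le H(y)-H(y-\Delta).$$

Summing over the grid gives

$$H(\infty)-H(y_0)\le\Sigma_\omega(H)\le H(\infty)-H(y_0-\Delta). \tag{5}$$

The length of a sublevel set of a convex function of one variable is concave in the level, as long as the set is nonempty. So (5) applies to such lengths.

We now specify the **three-point estimate**. Take $I=[0,1]$ and query $x$ and $x+\mu e\pm tZ$. Use (4) with the second function $G_t$ and with $y_0=[F(0)]_\Delta+2\Delta$. Its quality is governed by the closed symmetric convex set

$$K=\big\{z:\ \max\{F(z),F(-z)\}\le[F(0)]_\Delta+3\Delta\big\},$$

which depends on $\eta$. One three-point call decides exactly whether $z\in K$, because the right-hand side is a grid level.

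Let $\|\cdot\|_K$ be the gauge of $K$. Let $b_i=\|e_i\|_K$, where $e_i$ is the $i$-th basis vector. By Condition 2, $K$ contains the $l_1$ ball of radius $3\mu$. On $K$ we have $|\langle\gamma,z\rangle|\le4\Delta$. Therefore

$$\|z\|_K\le R\|z\|_1/\rho,\qquad |\gamma_i|\le4\Delta b_i . \tag{6}$$

**Lemma 2.** *If $\|Z\|_1\le\rho/2$, the three-point estimate satisfies $\|g\|_\infty\le nMR$, $\|Eg\|_\infty\le M$ and*

$$\langle Eg,x-x_*\rangle\ge f(x)-f_*-2M\rho-\mathcal E,\qquad \mathcal E=8\Delta\max_iE\Big[b_i\min\{1,\|Z\|_K^{-1}\}\Big].$$

**Proof.** We have $[G_t(\mu e)]_\Delta-y_0\le G_t(\mu e)-F(0)\le M\rho$, which gives the first bound.

Next, $G_0(u)=F(u)\le F(0)+\Delta\le y_0-\Delta$. Hence (5) applies to $H_u$ and gives

$$1-H_u(y_0)\le\Sigma_\omega(H_u)\le1 .$$

If $G_t(u)\le y_0$, then $G_t(0)\le y_0+\Delta$, that is, $tZ\in K$. Thus $H_u(y_0)\le\min\{1,\|Z\|_K^{-1}\}$. By (3),

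$$W_\omega(\Gamma-2M\rho)\ge\Gamma-2M\rho-\min\{1,\|Z\|_K^{-1}\}\sum_i|v_i||\gamma_i| .$$

Apply Lemma 1, average over $\eta$ and $Z$, and use (6) and $\|v\|_1\le2$. □

Suppose that we have found a dither with $\mathcal E\le\varepsilon/8$. By Hoeffding's inequality, the average of

$$O\big(n^2R^2M^2\varepsilon^{-2}\ln(n/\sigma')\big) \tag{7}$$

independent copies of $g$ is within $\varepsilon/8$ of $Eg$ in the $l_\infty$ norm with probability at least $1-\sigma'$. Since $2M\rho\le\varepsilon/8$, this average satisfies (2). It remains to find the dither.

## 4. Choice of the dither for the three-point oracle

For a deterministic function one coordinate is enough. For each $i$, find the least integer $j(i)\ge1$ such that $\rho2^{-j(i)}e_i\in K$. By (6) this takes $O(n\ln R)$ calls in total. The number $2^{j(i)}/\rho$ lies between $\max\{b_i,2/\rho\}$ and twice that quantity.

Take $Z=\rho e_l/2$, where $l$ maximizes $j(l)$. Then $b_i\le2\max\{b_l,2/\rho\}$ for every $i$, and so

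$$\mathcal E\le32\Delta/\rho . \tag{8}$$

In the stochastic case, different realizations vary along different coordinates, and we cannot move along all of them by $\rho$. We look for a dither of the form

$$Z=\sum_jh_j\zeta_je_{i_j}, \tag{9}$$

where the $\zeta_j$ are independent and uniform on $[-1,1]$. We call $\sum_jh_j$ its *size*. A *move* $(i,h)$ replaces $Z$ by $Z'=Z+h\zeta e_i$ with a fresh $\zeta$.

We choose moves greedily to increase the potential

$$\Psi(Z)=E\ln\max\{1,\|Z\|_K\}=\int_1^\infty P(\|Z\|_K>y)\,\frac{dy}y . \tag{10}$$

The logarithm is suggested by the log-optimal portfolio [14]. Its optimality condition bounds the mean ratio of each asset's return to the portfolio's return, and $\mathcal E$ is a ratio of the same kind.

If the size is at most $\rho$, then $0\le\Psi\le\ln R$ by (6). Moreover, $\Psi(Z)=\ln R\cdot P(tZ\notin K)$ when $\ln t$ is uniform on $[-\ln R,0]$. So the oracle lets us estimate $\Psi$ without bias.

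The law of (9) is symmetric and log-concave. We use two known facts about such laws and a symmetric convex set $B$.

- *Anderson's inequality* [15]: $P(Z+z\in B)\le P(Z\in B)$ for every $z$. Indeed, the left-hand side is an even log-concave function of $z$.
- *Latała's inequality* [16]: if $P(Z\in B)\le1/2$, then $P(Z\in sB)\le Cs$ for $0\le s\le1$.

For fixed $\eta$, let $a=a(\eta)$ be the least $y\ge1$ such that $P_Z(\|Z\|_K\le y)\ge1/2$. Then $a\le R$.

**Lemma 3.** *For a dither (9) of size at most $\rho$ and any move $(i,h)$,*

$$\Psi(Z')-\Psi(Z)\ge\tfrac16P_\eta(b_i/a\ge8/h),\qquad E_Z\min\{1,\|Z\|_K^{-1}\}\le\frac{C\ln R}a .$$

**Proof.** Fix $\eta$. By Anderson's inequality, the move does not decrease the integrand in (10) for any $y$.

Suppose that $hb_i\ge8a$ and $a\le y\le2a$. Given $Z$, the set $\{\zeta:\|Z+h\zeta e_i\|_K\le y\}$ is an interval of length at most $2y/(hb_i)\le1/2$. Therefore $P(\|Z'\|_K\le y)\le1/4$, whereas $P(\|Z\|_K\le y)\ge1/2$. The integral in (10) thus increases by at least $\frac14\ln2>\frac16$. Averaging over $\eta$ proves the first inequality.

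The second inequality is trivial if $a=1$. Otherwise, Latała's inequality for $B=\{\|z\|_K<a\}$ gives $P(\|Z\|_K\le y)\le Cy/a$ for all $y>0$. Consequently

$$E_Z\min\{1,\|Z\|_K^{-1}\}=\int_0^1P(\|Z\|_K\le1/t)\,dt\le\int_0^1\min\Big\{1,\frac C{at}\Big\}dt\le\frac{C(1+\ln a)}a .\qquad\square$$

Put $\lambda=4\rho^{-1}\ln R$ and $J=\lceil\log_2R\rceil$. Allow the moves $(i,h)$ with $h=\rho2^{-j}$, $j=2,\dots,J$. Start with $Z=0$ and repeat the following:

- estimate the gain $\Psi(Z')-\Psi(Z)$ of every move to accuracy $\lambda h$;
- if some estimate is at least $2\lambda h$, make that move; otherwise stop.

Assume that all estimates have the stated accuracy. Each accepted move then gains at least $\lambda h$. By induction, the size never exceeds $\lambda^{-1}\ln R=\rho/4$, and trial dithers have size at most $\rho/2$. If the size ever exceeds $\rho/4$, the method declares failure.

Since $h\ge\rho/(2R)$, there are at most $R$ rounds. In each round it suffices to estimate $O(nJ)$ probabilities to accuracy $1/R$. The whole search therefore costs $\tilde O(nR^3)$ calls.

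At termination every move gains at most $3\lambda h$. By Lemma 3,

$$P_\eta(b_i/a\ge8/h)\le18\lambda h\quad\text{for all allowed }(i,h).$$

By (6), $b_i/a\le R/\rho$. Hence either $b_i/a<32/\rho$, or $b_i/a\in[8/h,16/h)$ for an allowed $h$. Summing over $h$ yields

$$E_\eta[b_i/a]\le32/\rho+288\lambda J\le C\rho^{-1}\ln^2R .$$

With the second inequality of Lemma 3 we obtain

$$\mathcal E\le C\Delta\rho^{-1}\ln^3R . \tag{11}$$

The dimension does not enter this bound.

The complete method is the mirror descent of Section 2. At every point $x^k$ it builds a new dither and takes as $g^k$ the average of (7) three-point estimates.

**Theorem 2.** *Let Conditions 1, 2 hold, and let the oracle of Assumptions 1, 2 accept three points. If*

$$\Delta\le\frac{c\,\varepsilon r}{\ln^3(eM/\varepsilon)},\qquad r=\min\{\mu_0,\varepsilon/M\},$$

*then, with probability at least $1-\sigma$, the method solves (1) to accuracy $\varepsilon$ using*

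$$N=\tilde O\big(n^2(M/\varepsilon)^6\big)$$

*calls. For a deterministic function the same holds under the condition $\Delta\le c\,\varepsilon r$.*

**Proof.** Let $\ell=\ln(eM/\varepsilon)$. By Remark 2 we may assume that $R\le M\ell^3/(8c\varepsilon)$, so $\ln R\le\ell(4+\ln(1/c))$. Then (11) gives

$$\mathcal E\le Cc\,(4+\ln(1/c))^3\varepsilon\le\varepsilon/8$$

for sufficiently small $c$. In the deterministic case use (8) instead.

Choose the failure probability of each estimate to be $\sigma$ divided by the total number of estimates. Then (2) holds at all iterations with probability at least $1-\sigma$, and Theorem 1 applies. The number of calls is

$$T\cdot\tilde O\big(nR^3+n^2R^2M^2/\varepsilon^2\big)=\tilde O\big(n^2(M/\varepsilon)^6\big).\qquad\square$$

## 5. Transfer of the results to the two-point oracle

With two points we cannot test membership in $K$. We change both the estimate and the potential, at the price of a higher power of $\varepsilon$. Put

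$$\kappa=\frac{\varepsilon}{5040M},\qquad L=\lceil1/\kappa\rceil,\qquad A(Z)=\max\{F(Z),F(-Z)\}-F(0)\ge0 .$$

The **two-point estimate** is defined as follows. Let $t,s$ be independent and uniform on $I=[1,2]$. Query $x+\mu e+tZ$ and $x-sZ$. Take **twice** the vector (4), with

$$G_t(u)=F(u+tZ),\qquad y_0=[F(-sZ)]_\Delta+(L+1)\Delta .$$

**Lemma 4.** *Let $Z$ be symmetric with $\|Z\|_1\le\rho/8$. The two-point estimate satisfies $\|g\|_\infty\le2nMR$, $\|Eg\|_\infty\le2M$ and*

$$\langle Eg,x-x_*\rangle\ge f(x)-f_*-2M\rho-\mathcal E',$$

$$\mathcal E'=\frac{32M}L+2\max_iE\Big[|\gamma_i|\min\Big\{1,\frac{2(L+3)\Delta}{A(Z)}\Big\}\Big].$$

**Proof.** The two queries are at $l_1$ distance at most $\rho$ from each other, which gives the first bound.

Fix $\eta,Z,s,u$, and let $\varphi(\tau)=F(u+\tau Z)$. Then $\varphi(-s)\le y_0-L\Delta$. Let $H^1(y)$ be the length of $\{\tau\in[-s,2]:\varphi(\tau)\le y\}$. For $y\ge y_0-L\Delta$ this set is an interval starting at $-s$. On this range, therefore,

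$$H_u=H^1-H^2,\qquad H^2=\min\{H^1,1+s\}.$$

Both $H^1$ and $H^2$ are concave and nondecreasing there, with values in $[0,4]$. Each of them increases by at most $4/L$ on $[y_0-\Delta,y_0]$. Applying (5) to each gives

$$\big|\Sigma_\omega(H_u)-P_t(\varphi(t)>y_0)\big|\le4/L .$$

For fixed $\eta$, put $W=2P_{Z,s,t,u}(F(u+tZ)>y_0)$. Since $|\Gamma-2M\rho|\le4M$, Lemma 1 yields

$$\|E[g\mid\eta]\|_\infty\le M(W+8/L),\qquad \langle E[g\mid\eta],x-x_*\rangle\ge W(\Gamma-2M\rho)-32M/L .$$

It remains to estimate $W$. The variable $D=F(tZ)-F(-sZ)$ is symmetric, as the substitution $(Z,t,s)\mapsto(-Z,s,t)$ shows. Also,

$$\{D>(L+3)\Delta\}\subset\{F(u+tZ)>y_0\}\subset\{D>0\}.$$

Hence $0\le1-W\le P(|D|\le(L+3)\Delta)$.

By convexity, one of the functions $t\mapsto F(tZ)$ and $s\mapsto F(-sZ)$ has slope at least $A(Z)$ throughout $[1,2]$. Given $Z$, the last probability is therefore at most $2(L+3)\Delta/A(Z)$. We finish with (3), as in Lemma 2. □

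To choose the dither, put

$$B=\kappa M\rho/4,\qquad h=\kappa^2\rho/4,$$

and assume that

$$\Delta\le\kappa^2Mh/4=\kappa^4M\rho/16 . \tag{12}$$

Define $\theta(y)=0$ for $y\le0$, $\theta(y)=y-y^2/(2B)$ for $0\le y\le B$, and $\theta(y)=B/2$ for $y\ge B$. This function is nondecreasing and 1-Lipschitz, and $\theta(y)+y^2/(2B)$ is convex. The new potential is

$$\Psi_2(Z)=E\,\theta\big(F(Z)-F(0)\big)\in[0,B/2].$$

Queries at $x$ and $x+Z$ estimate it with bias at most $\Delta$.

**Lemma 5.** *For the move $(i,h)$,*

$$\Psi_2(Z')-\Psi_2(Z)\ge\frac h{64}E\big[|\gamma_i|\,\mathbf 1\{A(Z)\le h|\gamma_i|/64\}\big]-\frac{\kappa Mh}6 .$$

**Proof.** Fix $\eta$ and $Z$. Let $Y=F(Z)-F(0)$ and $Y'=F(Z')-F(0)$. For $\xi\in\partial F(Z)$ we have $Y'\ge Y+h\zeta\xi_i$. By the properties of $\theta$ and Jensen's inequality,

$$E_\zeta\theta(Y')-\theta(Y)\ge-\frac{M^2h^2}{6B}=-\frac{\kappa Mh}6 .$$

Suppose now that $A(Z)\le h|\gamma_i|/64$. Then $\theta(Y)\le h|\gamma_i|/64$. On the other hand,

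$$Y'\ge\langle\gamma,Z\rangle+h\zeta\gamma_i\ge-A(Z)+h\zeta\gamma_i .$$

With probability at least $1/4$ we have $\zeta\gamma_i\ge|\gamma_i|/2$, and then $Y'\ge h|\gamma_i|/4$. Since $Mh\le B$ and $\theta(y)\ge y/2$ on $[0,B]$, it follows that $E_\zeta\theta(Y')\ge h|\gamma_i|/32$. So in this case the gain is at least $h|\gamma_i|/64$. Average the two bounds over $\eta$ and $Z$. □

Run the greedy search of Section 4 with the potential $\Psi_2$, the single amplitude $h$, and $\lambda=\kappa M$. By (12), the bias of each estimated gain is at most $\lambda h/2$. Thus $\tilde O(\kappa^{-4})$ calls per move give the required accuracy $\lambda h$.

The size of the dither stays below $B/(2\lambda)=\rho/8$; the method declares failure otherwise. There are $O(\kappa^{-2})$ rounds, so the search costs $\tilde O(n\kappa^{-6})$ calls.

At termination all gains are at most $3\kappa Mh$, and Lemma 5 gives

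$$E\big[|\gamma_i|\,\mathbf 1\{A(Z)\le h|\gamma_i|/64\}\big]\le203\kappa M .$$

On the complementary event, (12) and $L+3\le3/\kappa$ give

$$\frac{2(L+3)\Delta|\gamma_i|}{A(Z)}\le\frac{128(L+3)\Delta}h\le96\kappa M .$$

Altogether,

$$\mathcal E'\le\big(32+2(203+96)\big)\kappa M=\varepsilon/8 . \tag{13}$$

**Theorem 3.** *Let Conditions 1, 2 hold, and let the oracle of Assumptions 1, 2 accept two points. If*

$$\Delta\le c\,r\varepsilon^4/M^3,\qquad r=\min\{\mu_0,\varepsilon/M\},$$

*then mirror descent with the two-point estimate solves (1) to accuracy $\varepsilon$ with probability at least $1-\sigma$, using*

$$N=\tilde O\big(n^2(M/\varepsilon)^{12}\big)$$

*calls.*

**Proof.** For small $c$, condition (12) holds. By Remark 2 we may assume that $R=O(\kappa^{-4})$. Lemma 4 and (13) show that an average of (7) estimates satisfies (2). Apply a union bound and Theorem 1. The number of calls is $T\cdot\tilde O(n\kappa^{-6}+n^2\kappa^{-10})$. □

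## 6. Lower bounds for the admissible rounding step

We now show that the step $\varepsilon r$ cannot be substantially increased, even for deterministic functions. As in [7, 8], we choose the function at random so that the answers almost never depend on the choice. Since rounding reveals the boundaries of level sets exactly, the variable part of the function must be hidden between two adjacent levels.

Let $\varepsilon\le M/128$ and $\Delta\ge128\varepsilon r$. Put

$$\Delta'=\min\{\Delta,\varepsilon\}\ge128\varepsilon r,\qquad m=\Big\lceil\frac{n\Delta'}{512\varepsilon}\Big\rceil-1,$$

and suppose that $m\ge1$. Let $d(x)$ be the $l_1$ distance from $x$ to $S_n(1)$. For a set $V$ of $2m$ coordinates, define

$$p_V(x)=\max_{U\subset V,\ |U|=m}\Big(-8\varepsilon\sum_{i\in U}x_i\Big),\qquad w(x)=Md(x)-4\varepsilon,$$

$$f_V(x)=\max\{p_V(x)-\Delta'/2,\ w(x)\}.$$

The function $f_V$ satisfies Conditions 1, 2. It equals $-4\varepsilon$ at the uniform distribution on $V$.

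First, at every admissible query,

$$p_V(x)-\Delta'/2\le\max\{0,w(x)\}. \tag{14}$$

Indeed, $p_V(x)\le8\varepsilon\|x_-\|_1\le8\varepsilon d(x)$, where $x_-$ is the negative part of $x$. If $d(x)\le8r$, the left-hand side of (14) is nonpositive. If $d(x)>8r$, then necessarily $r=\varepsilon/M$, and $8\varepsilon d(x)\le Md(x)-4\varepsilon$.

Second, let $V$ be uniformly random, and fix $x$ with $d(x)\le1$. Then $\|x_+\|_1\le2$, so at most $n/16$ coordinates of $x$ exceed $32/n$. Call $x$ *revealing* if more than $m$ of these coordinates belong to $V$. This has probability at most

$$\binom{2m}{m}16^{-m}\le4^{-m}.$$

If $x$ is not revealing, then

$$p_V(x)\ge-256\varepsilon m/n>-\Delta'/2 . \tag{15}$$

Points with $d(x)>1$ are regarded as not revealing.

**Theorem 4.** *Let $\varepsilon\le M/128$ and $\Delta\ge128\,\varepsilon\min\{\mu_0,\varepsilon/M\}$. Suppose that a randomized method evaluates $[f]_\Delta$ at no more than $N$ points of the $\mu_0$-neighborhood. If it solves (1) to accuracy $\varepsilon$ with probability at least $1/2$ for every deterministic $f$ satisfying Conditions 1, 2, then*

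$$\log_2(N+1)\ge\frac{n\min\{\Delta,\varepsilon\}}{256\,\varepsilon}-3 .$$

**Proof.** For $m=0$ there is nothing to prove. Otherwise, consider a query $x$ that is not revealing. If $w(x)\ge0$, then $f_V(x)=w(x)$ by (14). If $w(x)<0$, then $d(x)\le1$, and (14), (15) give $-\Delta'<f_V(x)\le0$. In both cases the answer is

$$\max\{0,[w(x)]_\Delta\},$$

which does not depend on $V$.

Run the method against these fixed answers. Its queries and its output $\hat x\in S_n(1)$ are independent of $V$. With probability at least $1-(N+1)4^{-m}$, none of these points is revealing. On this event the run coincides with the run on $f_V$, and $f_V(\hat x)>-\varepsilon$, while $\min f_V\le-4\varepsilon$. So the method fails. Hence $(N+1)4^{-m}\ge1/2$, which gives the claim. □

**Remark 3.** For deterministic functions, Theorems 2 and 4 and the method of [6] locate the threshold for solving the problem in a number of calls polynomial in $n$ and $M/\varepsilon$:

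$$\Delta\asymp\varepsilon\max\Big\{\min\Big\{\mu_0,\frac\varepsilon M\Big\},\ \frac1n\Big\}.$$

Only the term $1/n$ is subject to a logarithmic factor. In particular, for $\mu_0=0$ rounding is as harmful as an arbitrary error.

**Remark 4.** For $\varepsilon\le M/512$, Theorem 4 shows that the step $\Delta=\varepsilon/4$ requires exponentially many calls in $n$. Theorem 2 of [1], which concerns errors independent of $x$, is unaffected. But no processing of the rounded answers can reduce rounding to that model at a comparable noise level.

**Remark 5.** For comparison, suppose that the oracle may make arbitrary errors of size $\delta\le\varepsilon$. Take $m=\lfloor n\delta/(256\varepsilon)\rfloor$ and the function

$$\max\{p_V(x_+)+8\varepsilon\|x_-\|_1,\ w(x)\}.$$

It satisfies Conditions 1, 2, because its first entry equals

$$8\varepsilon\max_U\Big(-\sum_{i\in U}x_i+\sum_{i\notin U}(x_i)_-\Big).$$

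It coincides with $\max\{8\varepsilon\|x_-\|_1,w(x)\}$ when $d(x)\ge8\varepsilon/M$, and is within $\delta$ of that function at all other non-revealing points. The same argument gives $N+1\ge4^m/2$ for every $\mu_0$. This is the lower bound in the first row of Table 1.

## 7. Conclusion

We have constructed gradient-free methods for stochastic convex optimization on the simplex whose admissible rounding step does not depend on the dimension. They are ordinary mirror descent with the $l_1$ randomization, supplemented by a displacement that is learned from the rounded answers. The essential point is that this displacement can be built from a number of coordinates that depends only on $M/\varepsilon$.

The step $\varepsilon^2/M$ is optimal up to a constant for deterministic problems, and up to a cube of $\ln(M/\varepsilon)$ for stochastic problems with three points. It is smaller than the level $\varepsilon/4$ known for independent errors. In high dimension it is much larger than the level $\varepsilon/n$ available for arbitrary errors. This gain requires access to a small neighborhood of the simplex.

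Two questions remain open. For the two-point stochastic oracle we have shown only that the exponent of $\varepsilon$ in the best dimension-free step lies between 2 and 5. Also, our numbers of calls are polynomial, but we do not claim that they are optimal.

## Appendix 1

**Proof of Lemma 1.** For any Lipschitz function $Q$ on $\mathbb R^n$, Stokes' formula gives

$$\frac n\mu E_e[Q(\mu e)\operatorname{sign}e]=E_u\nabla Q(u);$$

see [1, Appendix 1] and [4, Lemma 1]. Replace the staircase in (4) by the Lipschitz function

$$\Phi_\omega(z)=\Delta\sum_{y\in\Delta\mathbb Z,\ y\ge y_0}\min\Big\{1,\frac{(z-y)_+}\omega\Big\},\qquad \Phi_\omega'(z)=\frac\Delta\omega\sum_{y\in\Delta\mathbb Z,\ y\ge y_0}\mathbf 1\{y<z\le y+\omega\}.$$

As $\omega\downarrow0$, $\Phi_\omega(z)$ increases to $([z]_\Delta-y_0)_+$ for every $z$. Bounded convergence and Stokes' formula for $Q=\Phi_\omega\circ G_t$ give

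$$E_{e,t}\,g=\lim_{\omega\downarrow0}g_\omega,\qquad g_\omega=E_{u,t}\big[\Phi_\omega'(G_t(u))\nabla G_t(u)\big].$$

The chain rule holds almost everywhere here, since $\nabla G_t=0$ almost everywhere on the preimage of each break point of $\Phi_\omega$.

The weights $\Phi_\omega'$ are nonnegative, and $E_t\Phi_\omega'(G_t(u))=\Sigma_\omega(H_u)$. So their total mass is $W_\omega$.

Wherever $\xi=\nabla G_t(u)$ exists, it is a subgradient of $F$ at one of the points $z=u\pm tZ$, and $\|z\|_1\le\rho$. Hence $\|\xi\|_\infty\le M$ and

$$\langle\xi,x-x_*\rangle=\langle\xi,z-v\rangle-\langle\xi,z\rangle\ge F(z)-F(v)-M\rho\ge\Gamma-2M\rho .$$

Multiplying by the weights and averaging proves both inequalities. □
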